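# Optimal Faithful Rules for Tabular Cell Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-based models for tabular cell completion can explain every value they predict. It has not been known how much data this costs, or which shapes of rules higher-arity tables require. We answer both questions for noiseless tables defined by conjunctive queries over hidden attributes with finitely many values. For every query vocabulary and every arity $r\ge3$, we determine the exact exponent $\alpha$ such that about $n^\alpha$ sampled rows are needed, in the worst case, to fill missing cells without false predictions. Here $n$ is the number of constants per column. The exponent depends only on the widest disjunction the vocabulary can express and on whether it can express addition. An explicit family of non-recursive Datalog rules always attains the same exponent as the best hypergraph neural network of any depth and any fixed order. Unrestricted algorithms do better only when addition is expressible, which forces rules and networks alike to use about $n^{r/2}$ rows. We also determine exactly when path-based models suffice and when cyclic rules are necessary.

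## 1 Introduction

A model for tabular cell completion receives the complete rows of a table and proposes values for a missing cell in another row. Hypergraph neural networks perform well on this task (Yadati, 2020; Huang et al., 2025), but their outputs are hard to audit. Faithful rule learning instead builds models that are provably equivalent to Datalog programs (Tena Cucala et al., 2022; Wang et al., 2024).

Anonymous (2027) brought this approach to tables of arbitrary arity through two models, MC and MC-max, which collect evidence along paths. Their experiments suggest that rules can compete with networks, and they propose multi-branch and cyclic rules as the next step. A faithfulness theorem, however, only compares a model with its own rules. It does not say whether any rules can complete a table from as little data as a network, or what those rules should look like.

| Start | Task | End |
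|---|---|---|
| 9h | wash | 10h |
| 8h | paint | 10h |
| 13h | wash | 14h |
| 12h | paint | 14h |
| 13h | cut | 16h |
| 12h | weld | 16h |
| 8h | weld | 12h |
| 9h | cut | **?** |

*Figure 1: Each task has a hidden duration. The missing value follows from equalities between cells alone.*

Figure 1 shows what can happen with three columns. Treat all entries as opaque symbols. The first four rows show that the gap between 8h and 9h equals the gap between 12h and 13h. The next two show that welding takes longer than cutting by that same gap. The last row therefore ends when the seventh does. This argument follows two chains of rows that are tied together at every step, a shape we call a *ladder*.

We prove that ladders, together with simpler acyclic shapes, suffice far beyond arithmetic. Over every vocabulary of hidden constraints, they match the data requirements of all message-passing networks, up to an arbitrarily small loss in the exponent.

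The paper makes three contributions: (1) a complete classification of the number of rows needed by path models, multi-branch rules, arbitrary rules, networks and unrestricted algorithms (Section 3); (2) explicit programs that attain the optimal exponents and depend neither on the hidden query nor on the number of hidden attributes (Section 4); and (3) matching lower bounds (Section 5). The exponent for unrestricted algorithms follows from earlier work, and the exponent $r/2$ is familiar for parity equations. Appendix A separates these ingredients from what is new. All proofs are in Appendix B.

## 2 Background

**Tabular Cell Completion.** We consider one predicate $P$ of arity $r\ge3$, whose columns take constants from disjoint finite sets $V_1,\dots,V_r$. A *row* is an element of $V_1\times\dots\times V_r$. After permuting columns, we may assume that the missing cell is the last one.

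A *completer* receives the sets $V_p$, a set $D$ of rows and the $r-1$ known cells of an incomplete row. It returns a subset of $V_r$. It *recovers* a row $e$ from $D$ if it returns $e_r$ when given $e_1,\dots,e_{r-1}$. It is *monotone* if enlarging $D$ never removes an output.

For a set $I$ of positions, $e_I$ and $D_I$ denote projections. For disjoint nonempty $I,J$, the bipartite graph $H_{I,J}(D)$ joins $e_I$ to $e_J$ for each $e\in D$. We use the same notation for other relations.

**Datalog.** A *rule* has the form
$$P(x_1,\dots,x_r)\leftarrow P^r(x_1,\dots,x_{r-1})\wedge\Phi .$$
The atom over $P^r$ matches the incomplete row. The *body* $\Phi$ is a constant-free conjunction of $P$-atoms and disjunctions of inequalities. Every variable occurs in an atom to the right of the arrow. A *program* is a finite set of rules, applied once.

A set of atoms is *acyclic* if it has a join tree, that is, a tree on the atoms in which those containing any given variable form a connected subtree. A rule is *multi-branch* if the atoms of $\Phi$ split into acyclic sets that share only head variables. This allows chains, trees and joins on several columns at once. Other rules are *cyclic*.

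**Path Models.** A *path* in $D$ is a sequence of constants in which consecutive ones occupy different positions of some row. Its *schema* records the pair of positions used at each step. An MC model gives nonnegative weights to finitely many schemas. It returns a candidate if the total weight of the distinct paths to it from the known cells exceeds a threshold $\beta\ge0$ (Anonymous, 2027, Lemma 1). We call these completers *path models*. They include MC-max: give positive weight exactly to the schemas it accepts, and set $\beta=0$.

**Networks.** View the sets $V_p$, the relation $D$ and the $r$ constants of a row $e$ as a finite structure. A completer has *order* $w$ if its decision to recover $e$ depends only on the sentences of $w$-variable counting logic that hold in this structure. We call any completer of finite order a *network*.

This class contains the deterministic message-passing networks of each fixed Weisfeiler–Leman dimension whose input features do not identify constants, regardless of depth, weights and precision (Cai et al., 1992; Morris et al., 2019; Huang et al., 2025). It also contains all programs, and their extensions by recursion and stratified negation.

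## 3 The Row Complexity of Cell Completion

### 3.1 Model Definition

As in an embedding model, each constant has a hidden vector, and the validity of a row depends on the vectors of its constants.

**Definition 1.** A *vocabulary* $\Gamma$ is a set of relations on a finite set $A$, with $|A|\ge2$, that contains equality and all singletons. A *pattern* of arity $s$ is a nonempty relation $R\subseteq(A^\ell)^s$, for some $\ell$, that is definable by a conjunctive query over $\Gamma$. A *table of type* $R$, for $R$ of arity $r$, is a set
$$W=\{e\in V_1\times\dots\times V_r:(\tau(e_1),\dots,\tau(e_r))\in R\},$$
where $\tau$ assigns a vector in $A^\ell$ to each constant.

A completer may be designed for $R$, but it never sees $\tau$.

**Definition 2.** A completer $T$ is *sound* for $R$ if it only produces rows of $W$ whenever $W$ has type $R$, $D\subseteq W$, and the incomplete row has some completion in $W$.

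Its *row complexity* $m_T(R,n)$ is the least $m\ge1$ with the following property, or $\infty$ if there is none. Let $W$ be any table of type $R$ with at most $n$ constants per column, and draw $e^0,\dots,e^m$ independently from any distribution on $W$. Then, with probability at least $1/2$, $T$ recovers $e^0$ from every $D$ with $\{e^1,\dots,e^m\}\subseteq D\subseteq W$.

The *exponent* of a class $\mathcal C$ of completers, for $\Gamma$ and $r$, is
$$\sup_{R\text{ of arity }r}\ \ \inf_{T\in\mathcal C\text{ sound for }R}\ \ \limsup_{n\to\infty}\frac{\log m_T(R,n)}{\log n}.$$

The quantifier over $D$ requires the guarantee to survive the addition of correct rows, as in semirandom models (Feige & Kilian, 2001). It makes no difference for monotone completers, and we need it only for non-monotone networks.

### 3.2 The Classification

**Definition 3.** A pattern $Q$ of arity $j$ is a *disjunction* if there are vectors $x\ne y$ such that $(x,\dots,x)$ is the only tuple of $\{x,y\}^j$ outside $Q$. The *disjunctive width* $d\in\{1,2,\dots,\infty\}$ of $\Gamma$ is the supremum of the arities of its disjunctions.

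The vocabulary is *additive* if there are a set $B\subseteq A$, a nontrivial abelian group $G$ and a surjection $\phi:B\to G$ such that $\{(x,y,z)\in B^3:\phi(x)+\phi(y)=\phi(z)\}$ is a pattern.

**Theorem 1.** *Let $\Gamma$ be any vocabulary, let $r\ge3$, and put $\kappa=\min(r,d)$. The exponents are as follows.*

| Vocabulary | Path models | Multi-branch programs | Programs | Networks | All completers |
|---|---|---|---|---|---|
| not additive, $d\le2$ | $2$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| not additive, $d\ge3$ | $\infty$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| additive | $\infty$ | $\max(\kappa,\lceil r/2\rceil)$ | $\max(\kappa,r/2)$ | $\max(\kappa,r/2)$ | $\kappa$ |

The columns for programs and networks coincide. Thus negative weights, counting, recursion and higher-order message passing never improve the exponent over rules that explain each output by a bounded number of rows. Cyclic rules improve on multi-branch rules exactly when $\Gamma$ is additive, $r$ is odd and $d<r/2$. They then save a factor of about $\sqrt n$.

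**Example 1.** Equalities between attributes give $d=1$, order comparisons give $d=2$, and Horn clauses give $d=\infty$. None of these vocabularies is additive. Linear equations modulo 24, as in Figure 1, give an additive vocabulary with $d=1$. For $r=3$, its five exponents are $\infty$, $2$, $3/2$, $3/2$ and $1$.

## 4 Optimal Rules

### 4.1 Joins, Zigzags and Ladders

Fix an integer $L\ge1$. When $r=2h+1$ is odd, write a row as $(a,b,c)$, where $a$ and $b$ are blocks of $h$ cells and $c$ is the last cell. Define
$$D^\square=\{(a,a',b,b'):\ (a,b,c)\in D\text{ and }(a',b',c)\in D\text{ for some }c\}.$$
We view $D^\square$ as a bipartite graph that joins $(a,a')$ to $(b,b')$.

**Definition 4.** We use three conditions on the head tuple $x$.

- $\mathrm{Join}_j$: $x_I\in D_I$ for every set $I$ of $j$ columns.
- $\mathrm{Zig}_{I,J}$: a walk of length $4L-1$ joins $x_I$ to $x_J$ in $H_{I,J}(D)$.
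- $\mathrm{Lad}$, for odd $r$ and $x=(a,b,c)$: for some $(a',b',c)\in D$, a walk of length $4L-1$ joins $(a,a')$ to $(b,b')$ in $D^\square$.

These are rule bodies without inequalities, with $\binom rj$, $4L-1$ and $8L-1$ atoms respectively. Shorter walks also qualify, since a walk may retrace an edge.

**Example 2.** For $r=3$ and $L=1$, the ladder is the argument of Figure 1, known for group tables as the quadrangle criterion:
$$\begin{aligned}P(a,b,y)\leftarrow{}&P^3(a,b)\wedge P(a',b',y)\wedge P(a,v,c_1)\wedge P(a',v',c_1)\\&\wedge P(u,v,c_2)\wedge P(u',v',c_2)\wedge P(u,b,c_3)\wedge P(u',b',c_3).\end{aligned}$$

**Definition 5.** We define four programs by their bodies.

- $\Pi^{\rm join}_j$ has the single body $\mathrm{Join}_j$.
- $\Pi^{\rm chain}$ has the single body $\bigwedge_{p<r}\mathrm{Zig}_{\{p\},\{r\}}$.
- $\Pi^{\rm zig}_j$ has the bodies $\mathrm{Join}_j\wedge\mathrm{Zig}_{I,J}$, for all partitions of the columns into nonempty sets $I,J$.
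- $\Pi^{\rm lad}_j$, for odd $r$, extends $\Pi^{\rm zig}_j$ by the body $\mathrm{Join}_j\wedge\mathrm{Lad}$.

The first three programs are multi-branch.

### 4.2 Soundness

A general pattern has no subtraction with which to justify a ladder. The next lemma takes its place. It is a form of a theorem of Kearnes & Szendrei (2012).

**Lemma 1.** *Suppose $d<\infty$. Let $Q$ be a pattern whose positions are partitioned into nonempty sets $I,J$. Suppose that $z_K\in Q_K$ for every set $K$ of at most $d$ positions, and that a walk joins $z_I$ to $z_J$ in $H_{I,J}(Q)$. Then $z\in Q$.*

Only the endpoints of the walk need to pass the projection test. This lets us apply the lemma first to $R^\square$ and then to $R$, testing no more than $d$ columns at a time.

**Theorem 2.** *The following programs are sound for every pattern of arity $r$ and every $L$:*

1. *$\Pi^{\rm join}_r$, for every vocabulary;*
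2. *$\Pi^{\rm zig}_d$ and, for odd $r$, $\Pi^{\rm lad}_d$, if $d<r$;*
3. *$\Pi^{\rm join}_d$, if $\Gamma$ is not additive and $2\le d<r$;*
4. *$\Pi^{\rm chain}$, if $\Gamma$ is not additive and $d=1$.*

### 4.3 Row Complexity

Every sufficiently large set of rows contains one that our programs recover from the others. This gives bounds that hold for all sampling distributions.

**Theorem 3.** *For every pattern, the four programs have the following row complexities, with constants that depend only on $r$:*
$$\begin{aligned}\Pi^{\rm join}_j&:\ O(n^j), &\qquad \Pi^{\rm zig}_j&:\ O\big(n^j+n^{\lceil r/2\rceil(1+1/L)}\big),\\ \Pi^{\rm chain}&:\ O(n^{1+1/L}), & \Pi^{\rm lad}_j&:\ O\big(n^j+\sqrt L\,n^{(r/2)(1+1/L)}\big).\end{aligned}$$
*Multiplying a bound by $1/\varepsilon$ gives recovery probability at least $1-\varepsilon$.*

For $d<r$, the choice $L=\lceil\log_2n\rceil$ gives sound rules with $O(\log n)$ atoms that need $O(n^d+n^{r/2}\sqrt{\log n})$ rows. The zigzag and ladder conditions can be evaluated by breadth-first search in graphs with at most $|D|^2$ edges.

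## 5 Matching Lower Bounds

### 5.1 Networks

An additive vocabulary defines the *sum pattern* $R_G=\{z\in B^r:\sum_p\phi(z_p)=0\}$ by chaining additions. Below about $n^{r/2}$ rows, a network cannot tell a correct completion of this pattern from a false one.

**Theorem 4.** *Let $\Gamma$ be additive. There is $\gamma>0$, depending only on $r$ and $G$, such that the following holds for all $w\ge1$, $n\ge2|G|$ and*
$$m\le\gamma\,n^{r/2}/(w\log n)^{r/2-1}.$$
*There is a table $W$ of type $R_G$, with at most $n$ constants per column, such that for independent uniform rows $e^0,\dots,e^m\in W$, with probability at least $2/3$, some $D$ with $\{e^1,\dots,e^m\}\subseteq D\subseteq W$ has this property: every completer of order $w$ that recovers $e^0$ from $D$ also returns a false value for the same cell.*

In particular, sound networks that complete $R_G$ from $O(n)$ rows need order $\Omega(n/\log n)$.

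### 5.2 Multi-Branch Rules and Path Models

**Theorem 5.** *If $\Gamma$ is additive, every multi-branch program that is sound for $R_G$ has row complexity $\Omega(n^{\lceil r/2\rceil})$.*

Path models see only the two-column projections of the data, and additional rows cannot compensate for this.

**Theorem 6.** *If $\Gamma$ is additive or $d\ge3$, there is a pattern of arity $r$ for which no sound path model ever returns a value. For all other vocabularies, path models have exponent $2$.*

### 5.3 Unrestricted Completers

The remaining bound is essentially known (Berman et al., 2010; Idziak et al., 2010). We include a short proof for our setting.

**Proposition 1.** *Every pattern of arity $r$ has a sound completer of row complexity $O(n^\kappa)$. For some such pattern, every sound completer has row complexity $\Omega(n^\kappa)$.*

## 6 Conclusion and Future Work

We determined the data requirements of sound cell completion for every vocabulary. Disjunction is an obstacle for all methods. Addition is the only further obstacle for rules, and it affects networks equally. For the design of faithful models, the result identifies what to add to paths: conjunctions of chains, joins on several columns, and ladders.

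The classification concerns noiseless tables and the hardest pattern of each vocabulary. An individual pattern may be easier, and we do not show that rules match networks pattern by pattern. That question remains open, as does the extension to noisy rows. The hard tables in our proofs are simple to generate, and could serve as benchmarks that provably separate rule shapes.

## A Extended Related Work

**Learning Constraints.** Sound prediction from positive examples is the setting of the closure algorithm (Helmbold et al., 1990), and Lemma 2 below is the usual leave-one-out argument for it. Without restrictions on the completer, the relevant quantity is non-redundancy (Bessiere et al., 2020; Brakensiek & Guruswami, 2025). For whole vocabularies it is governed by the theory of few subpowers (Berman et al., 2010; Idziak et al., 2010). Brakensiek et al. (2026) study the dependencies among rows that arise over abelian and non-abelian groups. Non-redundancy places no limit on the size of an explanation. Carbonnel (2022) uses fixed configurations and Turán numbers to separate non-redundancy $\Theta(n^r)$ from $O(n^{r-\varepsilon})$.

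**Short Linear Dependencies.** The closest predecessors of our upper bound concern linear equations. Naor & Verstraëte (2008) obtain bounded-size dependencies near the exponent $r/2$, and Guruswami et al. (2022) obtain the trade-off between size and density for parity. Pairing rows that share a constant comes from this literature. So does the search for a closed walk in which some colour appears once (Hsieh et al., 2025). The same exponent appears in tensor completion (Barak & Moitra, 2016). Our new step is to turn these configurations into rules that are sound for every vocabulary of disjunctive width $d<r$, with no linear structure, at an additive cost of $O(n^d)$ rows. This is what makes the upper and lower bounds meet for all vocabularies.

**Logical Lower Bounds.** Theorem 4 combines the expansion argument for random equations (Ben-Sasson & Wigderson, 2001; Schoenebeck, 2008) with the construction of Cai et al. (1992) and Atserias et al. (2009). For deciding constraint satisfaction problems, counting logic is known to be no stronger than recursive Datalog (Atserias et al., 2009; Barto & Kozik, 2014). Theorem 1 is a quantitative counterpart for completion. It needs no recursion, and it also covers the vocabularies whose satisfiability problem neither formalism decides. Chen et al. (2019) classify property testing by related algebraic conditions.

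## B Proofs

### B.1 Algebraic Preliminaries

A *polymorphism* is an operation on $A$ that preserves every relation of $\Gamma$ when applied coordinatewise. Since $\Gamma$ contains the singletons, every polymorphism satisfies $f(x,\dots,x)=x$.

Let $\mathbf x,\mathbf y\in A^{A\times A}$ be the two projections, viewed as vectors. A *$k$-cube polymorphism* maps the $2^k-1$ tuples of $\{\mathbf x,\mathbf y\}^k\setminus\{(\mathbf x,\dots,\mathbf x)\}$ to $(\mathbf x,\dots,\mathbf x)$. A *near-unanimity* operation returns $x$ whenever all but at most one of its arguments equal $x$. We use four published facts.

**(F1)** A nonempty relation is definable by a conjunctive query over $\Gamma$ if and only if all polymorphisms preserve it (Geiger, 1968).

**(F2)** Suppose there is a $k$-cube polymorphism, and let $1\le k'<k$. Then there is a polymorphism $f$ of arity $k+3$ such that
$$f(x,x,y,\ y,\dots,v,\dots,y)=y\quad(j\le k'),\qquad f(y,x,x,\ y,\dots,v,\dots,y)=y\quad(j>k')$$
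for all $x,y,v\in A$, where $v$ stands in the $j$-th of the last $k$ places. This is the equivalence of cube, edge and parallelogram terms (Berman et al., 2010; Kearnes & Szendrei, 2012).

**(F3)** Suppose there is a $k$-cube polymorphism. Then one of the following holds.

- There is a near-unanimity polymorphism of arity $\max(k,3)$.
- There are a set $B\subseteq A$ preserved by all polymorphisms and a surjection $\phi$ from $B$ onto a nontrivial abelian group $G$, such that every $s$-ary polymorphism induces through $\phi$ a group homomorphism $G^s\to G$.

This combines the following results. The variety generated by the polymorphism algebra is congruence modular, and the first alternative holds if it is congruence distributive (Berman et al., 2010). Otherwise it admits the affine type and omits the unary type (Hobby & McKenzie, 1988). For an idempotent algebra, some nontrivial quotient of a subalgebra is then affine (Valeriote, 2009; Szendrei, 1992), which is the second alternative.

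**(F4)** If a near-unanimity operation of arity $j+1$ preserves $R\subseteq(A^\ell)^s$, and $z_K\in R_K$ for all sets $K$ of at most $j$ positions, then $z\in R$ (Baker & Pixley, 1975).

Suppose $d<\infty$ and put $k=d+1$. Close $\{\mathbf x,\mathbf y\}^k\setminus\{(\mathbf x,\dots,\mathbf x)\}$ under the polymorphisms. By (F1) the result is a pattern. It is not a disjunction, so it contains $(\mathbf x,\dots,\mathbf x)$. Hence there is a $k$-cube polymorphism, and (F2) and (F3) apply.

By (F1), the second alternative of (F3) makes $\Gamma$ additive. Together with (F4), this gives:

**(F5)** If $d<\infty$ and $\Gamma$ is not additive, then a tuple $z$ belongs to a pattern $R$ whenever $z_K\in R_K$ for all sets $K$ of at most $\max(d,2)$ positions.

### B.2 Proof of Lemma 1

We use induction on the arity $s$ of $Q$. For $s\le d$ the claim is part of the hypothesis. Let $s\ge k=d+1$.

For each position $i$, there is a tuple $z^i\in Q$ that agrees with $z$ outside $i$. If $I=\{i\}$ or $J=\{i\}$, an end edge of the walk provides it. Otherwise, project position $i$ away. The walk projects to a walk, and the induction hypothesis applies.

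Choose distinct positions $i_1,\dots,i_k$, with the first $k'$ in $I$ and the others in $J$, where $1\le k'<k$. Take $f$ from (F2). Consider a shortest walk
$$z_I=u_0,\ v_0,\ u_1,\ v_1,\ \dots,\ u_t,\ v_t=z_J$$
in $H_{I,J}(Q)$, and suppose $t\ge1$. Define
$$F(q)=f\big(q,\ (u_1,v_0),\ (u_0,v_0),\ z^{i_1},\dots,z^{i_k}\big).$$
All the fixed arguments lie in $Q$, so $F$ maps $Q$ into $Q$. It acts separately on each position, so it maps walks to walks.

At a position $i$, the last $k$ arguments all equal $z_i$, except possibly the $j$-th when $i=i_j$. The first identity of (F2) therefore shows that $F$ sends $u_1$ to $u_0$ on $I$. The second shows that $F$ fixes $z_J$ on $J$.

The image of the walk $u_1,v_1,\dots,v_t$ is thus a shorter walk from $z_I$ to $z_J$, a contradiction. So $t=0$, which means $z\in Q$. ∎

### B.3 Proof of Theorem 2

Suppose a rule fires on $D\subseteq W$. Applying $\tau$ to the match shows that its body holds in $R$ for the tuple $z$ of hidden vectors of the predicted row. We must show $z\in R$.

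Part 1 is immediate, and part 3 follows from (F5).

For part 4, fix $p<r$. The end edges of the zigzag give $z_p\in R_{\{p\}}$ and $z_r\in R_{\{r\}}$. Lemma 1 then gives $(z_p,z_r)\in R_{\{p,r\}}$. Pairs of known cells also lie in the corresponding projections of $R$, because the incomplete row has a completion in $W$. Now (F5) gives $z\in R$.

For part 2, the condition $\mathrm{Join}_d$ gives
$$z_K\in R_K\qquad\text{whenever }|K|\le d.\tag{1}$$
The zigzag rules are therefore sound by Lemma 1.

For the ladder, write $z=(a,b,c)$. There is a tuple $(a',b',c)\in R$ and a walk from $(a,a')$ to $(b,b')$ in $R^\square$, which is itself a pattern. We check that $(a,a',b,b')$ passes the projection test for $R^\square$. Let $K$ be a set of at most $d$ of its positions.

- If $K$ contains no primed position, (1) gives $q\in R$ that agrees with $z$ on $K$. Pair $q$ with itself.
- Otherwise $K$ contains at most $d-1$ unprimed positions. By (1), some $q\in R$ agrees with $z$ on these positions and on the last column. Pair $q$ with $(a',b',c)$.

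In both cases we obtain a tuple of $R^\square$ that agrees with $(a,a',b,b')$ on $K$. Lemma 1 yields $(a,a',b,b')\in R^\square$. Hence $(a,b,c^*)$ and $(a',b',c^*)$ lie in $R$ for some $c^*$.

Now $(a,b),\,c^*,\,(a',b'),\,c$ is a walk in $H_{\{1,\dots,r-1\},\{r\}}(R)$. A second application of Lemma 1, using (1), gives $z\in R$. ∎

### B.4 Proof of Theorem 3

Call a set $E$ of rows *independent* for a completer if no $e\in E$ is recovered from $E\setminus\{e\}$.

**Lemma 2.** *Let $T$ be monotone and recover every row of $D$ from $D$. If all independent subsets of $W$ have at most $M$ rows, then the failure probability in Definition 2 is at most $M/(m+1)$.*

*Proof.* Call $i\in\{0,\dots,m\}$ bad if $e^i$ is not recovered from the other $m$ draws. Bad indices carry distinct rows, and by monotonicity these rows form an independent set. So at most $M$ indices are bad. By symmetry, $0$ is bad with probability at most $M/(m+1)$. Monotonicity extends recovery to all larger $D$. ∎

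All four programs meet the hypotheses, so it suffices to bound the size of an independent set $E$. We use two elementary facts about multigraphs on at most $v$ vertices.

- With more than $\delta v$ edges, there is a subgraph of minimum degree greater than $\delta$. To find it, repeatedly delete vertices of degree at most $\delta$.
- With no cycle of length at most $2L$, there are at most $2v^{1+1/L}$ edges. Otherwise some subgraph has minimum degree above $2v^{1/L}$. Its non-backtracking walks of length $L$ from one vertex would then have more than $v$ distinct endpoints.

**Joins.** If $e$ fails $\mathrm{Join}_j$ in $E\setminus\{e\}$, then one of its $j$-column projections is shared with no other row. There are at most $\binom rjn^j$ such rows.

**Chains.** Assign each $e\in E$ to a column $p$ for which $\mathrm{Zig}_{\{p\},\{r\}}$ fails in $E\setminus\{e\}$. The rows assigned to $p$ give distinct edges $(e_p,e_r)$, and these edges contain no cycle of length at most $4L$. Hence $|E|=O(n^{1+1/L})$.

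**Zigzags.** Remove the $O(n^j)$ rows $e$ that fail $\mathrm{Join}_j$ in $E\setminus\{e\}$, and call the remainder $E_1$. For each partition $I,J$, the edges of $H_{I,J}(E_1)$ correspond bijectively to the rows of $E_1$. This graph has no cycle of length at most $4L$, since a row on such a cycle would be recovered. A balanced partition gives $|E_1|=O(n^{\lceil r/2\rceil(1+1/L)})$.

**Ladders.** Let $r=2h+1$ and $N=n^h$. Define $E_1$ as above. Its graphs again have no cycles of length at most $4L$.

We first bound the number of rows $(a,b,c)\in E_1$ that share $(a,c)$ with another row of $E_1$. Consider the graph that joins $(a,c)$ to $b$. At each vertex $(a,c)$ of degree $t\ge2$, form $\lfloor t/2\rfloor\ge t/3$ disjoint pairs of edges. Replace each pair by one edge between its two $b$-vertices. The resulting multigraph has at most $N$ vertices. A cycle of length at most $2L$ in it would give a closed trail, and hence a cycle, of length at most $4L$ in the original graph. So there are at most $6N^{1+1/L}$ such rows.

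The same bound holds for rows that share $(b,c)$. Delete both kinds of rows. In the remaining set $E_2$, each of $(a,c)$ and $(b,c)$ determines the row. We claim that
$$M:=|E_2|\le4\sqrt{Ln}\,N^{1+1/L}.\tag{2}$$

Suppose not. Form a bipartite multigraph with one edge from $(a,a')$ to $(b,b')$ for each ordered pair of distinct rows $(a,b,c),(a',b',c)\in E_2$. Say that this edge *uses* the two rows. An edge is determined by either endpoint together with $c$. Hence, at each vertex, each row is used by at most one edge.

There are at most $2N^2$ vertices. Since $M\ge2n$, convexity shows that the number of edges is at least
$$M^2/n-M\ \ge\ M^2/(2n)\ >\ 8LN^{2+2/L}.$$
So some subgraph has minimum degree $\delta>4LN^{2/L}$.

Fix a vertex of this subgraph, and count the walks of length $L$ from it that use no row twice. At each step at most $2L$ edges are excluded, so there are at least
$$(\delta-2L)^L>(2L)^LN^2$$
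such walks. They have at most $N^2$ possible endpoints. At most $(2L)^L$ of them use any given set of $2L$ rows. Hence two of them have the same endpoint and use different sets of rows.

These two walks form a closed walk of length $2L$ in which some row $e$ is used exactly once. Exchanging primed and unprimed blocks is an automorphism of the full multigraph. We may therefore assume that the edge using $e$ comes from the ordered pair $e=(a,b,c)$, $e'=(a',b',c)$.

The other $2L-1$ edges join $(a,a')$ to $(b,b')$ without using $e$. Thus $e$ satisfies $\mathrm{Lad}$ in $E\setminus\{e\}$. It also satisfies $\mathrm{Join}_j$ there, because $e\in E_1$. This contradicts independence and proves (2).

Altogether, $|E|\le\binom rjn^j+(12+4\sqrt{Ln})N^{1+1/L}$, which gives the stated bound. ∎

### B.5 Proof of Theorem 4

**The table.** Put $n_0=\lfloor n/|G|\rfloor\ge2$. Take disjoint sets $U_1,\dots,U_r$ of $n_0$ *points* each, and let $V_p=U_p\times G$. Give the constant $(u,g)$ a hidden value in $\phi^{-1}(g)$. A row then belongs to $W$ exactly when its group elements sum to zero.

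Write $\bar e$ for the tuple of points of a row $e$. The tuples $\bar e^0,\dots,\bar e^m$ are independent and uniform. Let $D$ consist of all rows of $W$ whose tuple of points is one of $\bar e^1,\dots,\bar e^m$.

**Expansion.** For $F\subseteq\{1,\dots,m\}$, let $\partial F$ be the set of points that occur in $\bar e^i$ for exactly one $i\in F$. Put
$$k=w+r,\qquad s_0=\lceil k\log_2n_0\rceil,\qquad s=|G|s_0,\qquad \eta=3\cdot2^r\,m\,s^{r/2-1}/n_0^{r/2}.$$
Choose $\gamma$ so that the hypothesis on $m$ gives $\eta\le1/16$. We show that, with probability at least $2/3$:

- (i) no nonempty $F$ with $|F|\le s$ has $\partial F\subseteq\bar e^0$;
- (ii) every $F$ with $s_0<|F|\le s$ has $|\partial F|>k$.

Fix $F$ of size $t\le s$, let $j\le rt$, and reveal the $rt$ entries of its tuples one at a time. Each repeats an earlier point with conditional probability at most $t/n_0$. If $|\partial F|\le j$, there are at most $(rt+j)/2$ distinct points, and so at least $(rt-j)/2$ repetitions. The expected number of sets of size $t$ with $|\partial F|\le j$ is therefore at most
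$$\Big(\frac{3m}t\Big)^t\,2^{rt}\Big(\frac t{n_0}\Big)^{(rt-j)/2}\le\eta^t\,n_0^{j/2}.$$

A given set of $j$ points lies in $\bar e^0$ with probability at most $n_0^{-j}$. So (i) fails with probability at most $\sum_{t\ge1}\sum_{j=0}^r\eta^tn_0^{-j/2}\le4/15$. Condition (ii) fails with probability at most $\sum_{t>s_0}\eta^tn_0^{k/2}\le1/15$. Assume from now on that both hold.

**Good shifts.** Associate with each $i\in\{1,\dots,m\}$ the equation $\sum_{u\in\bar e^i}\sigma(u)=0$ over $G$. A *shift* is a map $\sigma$ from at most $k$ points to $G$. A set $F$ *refutes* $\sigma$ if $\sigma$ does not extend to a solution of the equations in $F$. A shift is *good* if no set of size at most $s$ refutes it.

If $F$ is a minimal set refuting $\sigma$, then $\partial F\subseteq\operatorname{dom}\sigma$. Otherwise, take $u\in\partial F\setminus\operatorname{dom}\sigma$, solve the equations of $F$ that do not contain $u$, and use $u$ to satisfy the remaining one. By (ii), every shift that is not good is therefore refuted by a set of size at most $s_0$. By (i), every shift with domain $\bar e^0$ is good.

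Restrictions of good shifts are good. Moreover, a good shift on fewer than $k$ points has a good extension to any further point. If not, each of its $|G|$ extensions is refuted by a set of size at most $s_0$. The union of these sets has size at most $s$ and refutes the original shift.

**Indistinguishability.** Fix $g\ne0$. Let $\sigma_0$ be the shift on $\bar e^0$ with values $(0,\dots,0,g)$, and let $e^*$ be obtained by adding these values to the group elements of $e^0$. Then $e^*\notin W$, and $e^*$ has the same known cells as $e^0$.

We play the bijective $w$-pebble game on $(D,e^0)$ and $(D,e^*)$. In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the structures, and Spoiler places the pair on an element and its image. If Duplicator can always keep the pebbled and distinguished elements in partial isomorphism, the structures satisfy the same sentences of $w$-variable counting logic (Hella, 1996).

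Duplicator maintains a good shift $\sigma\supseteq\sigma_0$, defined on $\bar e^0$ and on the points under the pebbles. Each pebbled constant $(u,x)$ is paired with $(u,x+\sigma(u))$.

When a pair is lifted, she restricts $\sigma$ accordingly, leaving fewer than $k$ points. For every point $u$ she chooses a good extension $\sigma_u$ to $u$, and she plays the bijection $(u,x)\mapsto(u,x+\sigma_u(u))$. If Spoiler chooses a constant over $u$, she continues with $\sigma_u$.

A good shift sums to zero on every $\bar e^i$, $i\ge1$, that lies in its domain. The pairing therefore preserves membership and non-membership in $D$. It also preserves columns and equality. So Duplicator wins, and a completer of order $w$ that recovers $e^0$ also recovers $e^*$. ∎

### B.6 Proof of Theorem 5

Use the table $W$ of Appendix B.5, and put $h=\lceil r/2\rceil-1$. Among the $n_0^r$ rows whose group elements are all zero, greedily choose a set $E$ in which distinct rows agree in at most $h$ columns. Each choice excludes at most $2^rn_0^{r-h-1}$ rows, so $|E|\ge n_0^{h+1}/2^r$.

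We show that no sound multi-branch rule recovers a row $e\in E$ from $E\setminus\{e\}$. Under the uniform distribution on $E$, the recovery probability is then at most $m/|E|$, which proves the theorem.

Suppose such a match exists. Fix $g\ne0$ and put $\sigma_0=(0,\dots,0,g)$. Root a join tree of each branch. Working downwards, give each atom a vector in $G^r$ with sum zero that agrees:

- with $\sigma_0$, in the columns where the atom's row agrees with $e$;
- with the parent's vector, in the columns where the atom's row agrees with the parent's row.

If the atom and its parent are matched to the same row, copy the parent's vector. Otherwise at most $2h<r$ entries are prescribed, and the prescriptions agree where they overlap, by induction. A free entry can then make the sum zero. At a root, at most $h$ entries are prescribed.

Replace the zero group elements of each matched row by the atom's vector. Within a branch, every variable receives a single value, because the atoms containing it are connected. The head variable of column $p$ receives the $p$-th entry of $\sigma_0$ in every branch. Inequalities remain true, because distinct constants of the original match have distinct points.

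We obtain a match of the body in $W$, for the same incomplete row, whose head has group sum $g\ne0$. This contradicts soundness. ∎

### B.7 Proof of Theorem 6

**Additive vocabularies and $d\ge3$.** There is a ternary pattern and a triple outside it whose three pairs all extend to tuples of the pattern. In the additive case, take the ternary sum pattern. If $d\ge3$, take a disjunction and fix all but three of its positions to $x$.

Prepend $r-3$ unconstrained columns. We obtain a pattern $R$ and a tuple $z\notin R$ such that each pair of entries of $z$ extends to a tuple of $R$, as do its first $r-1$ entries.

Suppose a path model returns a value on some input $D$ over $V_1,\dots,V_r$. Give every constant of $V_p$ the vector $z_p$. Add to each column one new constant for every vector in $A^\ell$, and let $W$ be the resulting table. The incomplete row has a completion in $W$.

Any two old constants from different columns occur together in a row of $W$. So every path in $D$ is a path in $W$ with the same schema, and the model returns the same value on input $W$. The resulting row has hidden tuple $z\notin R$, so the model is not sound.

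**Upper bound for the other vocabularies.** Give weight $1$ to each one-step schema from a column $p<r$ to column $r$, and put $\beta=r-2$. This MC model of rank and depth one returns a value exactly when it occurs together with each known cell. It is sound by (F5). It recovers every row that $\Pi^{\rm join}_2$ recovers, so its row complexity is $O(n^2)$.

**Lower bound for the other vocabularies.** Take $\ell=2$, and let $R$ require that $z_r$ consist of the first attribute of $z_1$ and the first attribute of $z_2$. Fix $o\in A$. Consider a table with $M$ constants of vector $(o,o)$ in each column, and one further constant for every vector. Every incomplete row has a completion, and every row formed from the former constants is valid.

Consider a schema of length at least two that is matched, in some input, by a path from column $p<r$ to column $r$. In our table it is matched by at least $M$ paths between any two constants of vector $(o,o)$ in those columns. Some invalid row contains both constants: alter the first attribute in one of columns $1,2$ that differs from $p$. Since $M$ is arbitrary, a sound model gives this schema weight zero.

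A sound model therefore returns only values that occur together with a known cell. Number the constants of each column $1,\dots,n$, give them all the vector $(o,o)$, and sample uniformly from the $n^2$ rows $(i,\dots,i,j)$. Such a row is recovered from the sample only if it was sampled, so $m\ge n^2/2$. ∎

### B.8 Proof of Proposition 1

**Lower bound.** Fixing positions of a disjunction to $x$ gives disjunctions of all smaller arities, so there is one of arity $\kappa$. Place it on the last $\kappa$ columns and leave the others unconstrained. Take $n\ge2$ constants per column, all with vector $y$. Fix the first $r-\kappa$ cells and sample the others uniformly.

Suppose $e^0$ was not among the sampled rows. Change the vectors of its last $\kappa$ constants to $x$. All sampled rows remain valid, and the incomplete row still has a completion, but $e^0$ becomes invalid. So a sound completer does not recover $e^0$ from the sample. Hence $m\ge n^\kappa/2$.

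**Upper bound.** If $d\ge r$, use $\Pi^{\rm join}_r$. Otherwise, return a value when the resulting row lies in every table of type $R$ over $V_1,\dots,V_r$ that contains $D$. This completer is sound and meets the hypotheses of Lemma 2.

List the rows of an independent subset of a table. Let $S_i$ be the set of assignments $\tau$ that make the first $i$ rows valid. These sets are patterns of a common arity at most $rn$, and independence makes them strictly decreasing.

A *fork* of a pattern is a triple $(p,x,y)$ such that two of its tuples agree before position $p$ and have entries $x$ and $y$ there. We claim that patterns $S\subseteq S'$ are equal if they have the same forks and the same projections on all sets of at most $d$ positions.

Let $z\in S'$. We show by induction on $p$ that $(z_1,\dots,z_p)$ extends to a tuple of $S$. The case $p=1$ holds because $d\ge1$. For $p>1$, let $q\in S$ agree with $z$ before $p$. Then $(p,q_p,z_p)$ is a fork of $S'$, and hence of $S$, say with common prefix $u$. So
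$$(z_1,\dots,z_{p-1}),\ q_p,\ u,\ z_p$$
is a walk in $H_{\{1,\dots,p-1\},\{p\}}(S)$. Lemma 1, applied to $S_{\{1,\dots,p\}}$, completes the induction.

Each step of the chain therefore loses a fork or a tuple in one of these projections. There are $O(n^d)$ of those in total, with a constant depending on $\Gamma$ and $R$. Lemma 2 finishes the proof. ∎

### B.9 Proof of Theorem 1

Theorem 6 gives the column for path models. Proposition 1 gives the column for all completers, and a lower bound of $\kappa$ in every column. Multi-branch programs are programs and programs are networks, so the exponents of these three classes do not increase from left to right.

For the upper bounds, combine Theorems 2 and 3 and let $L$ grow.

- If $d\ge r$, the multi-branch program $\Pi^{\rm join}_r$ gives $r=\kappa$.
- If $d<r$ and $\Gamma$ is not additive, the multi-branch programs $\Pi^{\rm join}_d$, for $d\ge2$, and $\Pi^{\rm chain}$, for $d=1$, give $\kappa$.
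- If $d<r$ and $\Gamma$ is additive, the multi-branch programs $\Pi^{\rm zig}_d$ give $\max(\kappa,\lceil r/2\rceil)$. For odd $r$, the programs $\Pi^{\rm lad}_d$ improve this to $\max(\kappa,r/2)$.

Finally, for additive $\Gamma$, Theorem 4 gives the lower bound $r/2$ for networks, and hence for programs. Theorem 5 gives the lower bound $\lceil r/2\rceil$ for multi-branch programs. ∎
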